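# Blocked or interleaved? Optimal curricula in the long-training limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The best order in which to present training examples depends on the learning-rate schedule. In a prototypical model of curriculum learning, Mignacco and Mori found numerically that easy-to-hard ordering becomes optimal when the two are optimized together. We ask whether this survives as the training time $\alpha_F$ grows. We study their order-parameter equations for an erf perceptron with square loss, with noiseless labels, a fixed nonzero initialization, no weight decay and no cap on the learning rate. Easy and hard examples have irrelevant features of variance $\Delta_1<\Delta_2$. We prove that the optimal error is of order $\sqrt{\log\alpha_F}/\alpha_F$.

For $\Delta_1=0$ we find the exact constant. It is attained by easy-to-hard ordering preceded by a vanishing fraction of hard examples. For a balanced dataset, this prefix improves the constant if and only if $\Delta_2<3/2$. For a balanced dataset with $\Delta_1\ge1$, easy-to-hard ordering is again asymptotically optimal. However, for a balanced dataset with $\Delta_2=2$ and any sufficiently small $\Delta_1>0$, it is beaten by the reverse order, and every curriculum with a bounded number of switches is beaten by interleaving.

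## 1 Introduction

A training protocol specifies which examples a learner sees and how strongly it responds to them. In high dimensions, choosing a protocol becomes an optimal control problem for a few order parameters [1,2]. Mignacco and Mori [1] applied this approach to the curriculum model of [3,4], in which examples are made harder by irrelevant features. At constant learning rate they found an easy-hard-easy optimum. When the learning rate was also optimized, easy-to-hard ordering won in every setting they tried. Their evidence is numerical, and the reported training time is $\alpha_F=12$.

Analytic results have mostly treated one control at a time. Optimal learning-rate schedules and their scaling laws have been derived for random-feature and kernel regression [5,6]. The best data order is known to depend on the learning rate [7]. In a quadratic model with a prescribed learning-rate decay, the optimal data schedule can include a mixed stage [8]. We are not aware of matching upper and lower bounds for the joint problem of [1].

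In this paper, we ask what the jointly optimal protocol becomes when training is long, and whether it consists of blocks at all. We prove lower bounds that hold for all protocols and construct schedules that attain them in several regimes. At the parameters reported in [1], easy-to-hard ordering is asymptotically optimal. An arbitrarily small amount of clutter in the easy examples destroys this optimality.

## 2 Theoretical framework

### 2.1 The model

An input consists of independent vectors $\mathbf x_1\sim\mathcal N(0,I_N)$ and $\mathbf x_2\sim\mathcal N(0,\delta I_N)$. The example is *easy* if $\delta=\Delta_1$ and *hard* if $\delta=\Delta_2$, where $0\le\Delta_1<\Delta_2$. Its label is $\operatorname{sign}(\mathbf w_*\cdot\mathbf x_1)$. The student outputs
$$\operatorname{erf}\left(\frac{\mathbf w_1\cdot\mathbf x_1+\mathbf w_2\cdot\mathbf x_2}{2\sqrt N}\right).$$
It is trained by online stochastic gradient descent (SGD) on the square loss, with learning rate $\eta$ and no weight decay. The training time $\alpha$ is the number of steps divided by $N$.

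### 2.2 Learning dynamics

We use as order parameters the signal $m$, the relevant residual $a$ and the irrelevant residual $b$:
$$m=\frac{\mathbf w_1\cdot\mathbf w_*}{\sqrt N\,\|\mathbf w_*\|},\qquad a=\frac{\|\mathbf w_1\|^2}{N}-m^2,\qquad b=\frac{\|\mathbf w_2\|^2}{N}.$$
Set $D=a+\delta b$ and $q=m^2+D$. In these variables, the $N\to\infty$ equations of [1, Sec. S1.1] read
$$m'=\eta P,\qquad a'=-2\eta Aa+\eta^2G,\qquad b'=\delta\,(-2\eta Ab+\eta^2G),\tag{1}$$
where
$$P=\frac{2}{\pi(q+2)}\left[\sqrt{D+2}-\frac m{\sqrt{q+1}}\right],\qquad A=\frac{2}{\pi(q+2)}\left[\frac m{\sqrt{D+2}}+\frac1{\sqrt{q+1}}\right],$$
$$G=\frac{2\Theta}{\pi^2\sqrt{q+1}},\qquad \Theta=\frac\pi2+\arcsin\frac q{3q+2}-2\arcsin\frac m{\sqrt{(3q+2)(D+1)}}.$$
All our statements concern (1), with a fixed initial condition $m\ge0$, $a>0$, $b>0$. As in [1], the test error weights the two difficulties equally:
$$\epsilon_g=\frac1{2\pi}\sum_{i=1,2}\arctan\frac{\sqrt{a+\Delta_ib}}{m}.$$

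### 2.3 Optimal control

Fix the fraction $f\in(0,1)$ of hard training examples. A *protocol* on $[0,\alpha_F]$ has two parts. The first is a measurable curriculum $\delta(\alpha)\in\{\Delta_1,\Delta_2\}$, equal to $\Delta_2$ for a total time $f\alpha_F$. The second is a bounded measurable learning rate $\eta(\alpha)\ge0$, whose bound may depend on $\alpha_F$.

Define
$$\Theta_0=2\arcsin\tfrac13,\qquad \Theta_\infty=\tfrac\pi2+\arcsin\tfrac13,\qquad \kappa=\frac{\sqrt{\Theta_0\Theta_\infty}}\pi\approx0.363 .$$
The *score* $\mathcal E$ of a protocol is its normalized final error:
$$\epsilon_g(\alpha_F)=\kappa\,\mathcal E\,\frac{\sqrt{\log\alpha_F}}{\alpha_F}.$$
We compare four infima of the score, each taken also over all learning rates:

- $\mathcal E_*$, over all curricula;
- $\mathcal E_{\rm cur}$, for the easy-to-hard order;
- $\mathcal E_{\rm anti}$, for the hard-to-easy order;
- $\mathcal E_{\rm blk}$, over *blocked* curricula, which have at most $n(\alpha_F)$ switches. Here $n\ge1$ is any fixed function that is $o(\log\alpha_F/\log\log\alpha_F)$.

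All limits are taken as $\alpha_F\to\infty$ with $\Delta_1,\Delta_2,f$ fixed.

## 3 Results

Proofs are given in the Supplementary Material.

### 3.1 The optimal learning curve

When a smooth student learns hard labels, only examples near the decision boundary produce sizable gradients. Kühn, Thelge and Rosenow [9] analyzed this mechanism for softmax classification, with a companion calculation for the square loss. They also separate the signal from the residual variance. They obtain an error of order $\alpha^{-1/3}$ at constant learning rate, and exponents approaching $1/2$ under power-law annealing. The order $1/\alpha$ is known for other update rules [10,11]. Optimal control brings (1) within a factor $\sqrt{\log\alpha_F}$ of this order, and no closer.

**Theorem 1.** *For all $0\le\Delta_1<\Delta_2$ and $f\in(0,1)$,*
$$2\le\liminf\mathcal E_*\le\limsup\mathcal E_{\rm cur}<\infty .$$
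*Every family of protocols with bounded score has $m(\alpha_F)\asymp\alpha_F/\log\alpha_F$ and $\sup\eta\ge c\,\alpha_F/\log^3\alpha_F$ for some $c>0$.*

Our schedules have three main phases.

1. **Inflation.** A brief period of very large learning rate increases the weight norm. Growth of the weights driven by SGD noise was studied in [12].
2. **Contraction.** The residuals decay exponentially from about $m^2$ to order one, which takes a time of order $m\log m$.
3. **Averaging.** The remaining time is spent averaging out gradient noise. The squared error is inversely proportional to both $m$ and the length of this phase.

Contraction is governed by the rates
$$r_\rho(\delta)=\frac{(1+\delta\rho^2)^2}{(1+\rho^2)(1+\delta\rho)^2},\qquad r(\delta)=\min_{\rho>0}r_\rho(\delta)\qquad(\delta>0),$$
where $\rho$ plays the role of the ratio $b/a$. We have $r_1(\delta)=1/2$, and $r_\rho(\delta)\to1$ as $\rho\to0$ or $\infty$. At $\rho=1$, $\partial_\rho\log r_\rho=(\delta-1)/(\delta+1)$. Hence $0<r(\delta)\le1/2$, with equality only at $\delta=1$.

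Averaging is governed by an arc length. For $t\in(0,1/2]$ and $\zeta\in[0,1]$, set $\gamma_t=(1-t)\Delta_1+t\Delta_2$ and
$$w_t(z)=\sqrt{1+\gamma_t\Delta_2z^{2\Delta_2-2}},\qquad L_t(\zeta)=\int_\zeta^1w_t(z)\,dz,\qquad \Lambda=\min_t\frac{L_t(0)}{2\sqrt{t(1-t)}}.$$

### 3.2 Clean easy examples

The main numerical comparisons in [1,4] take $\Delta_1=0$, so that easy examples leave the irrelevant weights untouched. We solve this case for all $f$ and $\Delta_2$. Define
$$C_{\rm cur}=\Lambda\left[\max_{0\le s\le f}\big(1-f+r(\Delta_2)s\big)(f-s)\right]^{-1/2},$$
$$C_{\rm pre}=\min_{t,\zeta}\frac{J_t(\zeta)}{2\sqrt{t(1-t)}},\qquad J_t(\zeta)=\frac1{1-f}\left[\zeta+\sqrt{\zeta^2+\frac{1-f}{f}L_t(\zeta)^2}\,\right].$$

**Theorem 2.** *Let $\Delta_1=0$. Then $\mathcal E_{\rm cur}\to C_{\rm cur}$ and $\mathcal E_*\to\min(C_{\rm cur},C_{\rm pre})$. The latter limit is attained by the hard-easy-hard curriculum whose first block lasts $\log^2\alpha_F$. Moreover:*

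*(a) If $f<1/2$, then $C_{\rm pre}\le2\Lambda<\Lambda/\sqrt{f(1-f)}=C_{\rm cur}$.*

*(b) If $f=1/2$, then $C_{\rm pre}\le C_{\rm cur}=2\Lambda$, with equality if and only if $\Delta_2\ge3/2$.*

The prefix erases the irrelevant weights while the norm is still small, when doing so is cheap. Easy examples then preserve this state through inflation. The resulting gain is unbounded as $f\to0$.

At the parameters of [1], namely $f=1/2$ and $\Delta_2=2$, easy-to-hard ordering is asymptotically optimal. Evaluating $\Lambda$ gives $\epsilon_g\approx0.91\sqrt{\log\alpha_F}/\alpha_F$. At $f=1/2$ and $\Delta_2=1$, the difficulty used in [4], it is slightly suboptimal, with $C_{\rm cur}=1+\sqrt2$ and $C_{\rm pre}\approx2.38$.

### 3.3 Cluttered easy examples

If $\Delta_1>0$, inflation affects both residuals, and both must be contracted.

**Theorem 3.** *(a) Let $\Delta_1\ge1$. For every $f$, $\liminf\mathcal E_*\ge2\Lambda/\sqrt{r(\Delta_1)}$. At $f=1/2$, both $\mathcal E_*$ and $\mathcal E_{\rm cur}$ converge to this bound.*

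*(b) Let $0<\Delta_1<1<\Delta_2$. For every $f$,*
$$\liminf\mathcal E_*\ge2\sqrt2\,\Lambda,\qquad \liminf\mathcal E_{\rm blk}\ge\frac{2\Lambda}{\sqrt{\max_i r(\Delta_i)}}>2\sqrt2\,\Lambda .$$
*Define $\varphi$ by $\frac{1-\varphi}{1+\Delta_1}+\frac\varphi{1+\Delta_2}=\frac12$. At $f=(1+\varphi)/2$, the first bound is attained by interleaving with hard fraction $\varphi$ for half of training, then using only hard examples.*

*(c) Let $f=1/2$ and $\Delta_2=2$. For every sufficiently small $\Delta_1>0$, and all $\alpha_F$ large enough depending on $\Delta_1$,*
$$\mathcal E_*<4.4,\qquad 4.8<\mathcal E_{\rm blk}\le\mathcal E_{\rm anti}<5.7,\qquad \mathcal E_{\rm cur}>7.1 .$$

For comparison with (c), at $\Delta_1=0$ both $\mathcal E_*$ and $\mathcal E_{\rm cur}$ tend to about $2.50$. Slightly cluttered examples inflate $b$ but contract it very slowly, so a block of them achieves little. Hard examples with $\Delta_2>1$ act more strongly on $b$ than on $a$. Interleaving offsets the two imbalances.

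## 4 Discussion

A curriculum must serve two phases with different needs. Averaging is most efficient on the hardest examples, unless the irrelevant weights have already been erased. Contraction is most efficient on perfectly clean examples. When these are unavailable, it is most efficient on a mixture that acts equally on the two residuals.

Easy-to-hard ordering is optimal in Theorems 2(b) and 3(a) because its two blocks coincide with these phases. Our learning rate then changes regime where the difficulty changes, in qualitative agreement with the drop observed in [1]. In Theorem 3(b,c), contraction calls for a mixture. Unlike the mixed stage in [8], its advantage holds against every learning-rate schedule for the blocked competitor.

## 5 Limitations and perspectives

We take $N\to\infty$ before $\alpha_F\to\infty$, and our error terms vanish only logarithmically. The theorems therefore make no quantitative prediction at $\alpha_F=12$ and do not contradict the numerics of [1]. By Theorem 1, the optimal rate requires learning rates that grow with the horizon. A cap on $\eta$, weight decay or label noise would each define a different problem. For $\Delta_1>0$, we have found the exact constant only at the compositions in Theorem 3(a,b). Other compositions remain open, as does the crossover in which $\Delta_1$ vanishes with $\alpha_F$.

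---

# Supplementary Material

We write $T=\alpha_F$, $\ell=\log T$ and $U=a+b$. A subscript $F$ denotes a value at time $T$. The positive constants $c,C$ do not depend on $T$ and may change from line to line.

## S1 Estimates on the learning dynamics

With $h=\eta A$ and $S=G/A^2$, the residuals obey
$$a'=-2ha+h^2S,\qquad b'=\delta(-2hb+h^2S).\tag{S1}$$
Since $A>0$, we may use $h$ as the control. Completing squares gives
$$a'\ge-a^2/S,\qquad a'\ge\tfrac12h^2S-2a^2/S.\tag{S2}$$
The same inequalities hold for $b$, with a factor $\delta$ on the right.

Let $\theta(D)=\Theta_\infty-2\arcsin(1/\sqrt{3D+3})$. It increases from $\Theta_0$ to $\Theta_\infty$, because $2\arcsin(1/\sqrt3)=\pi/2-\arcsin(1/3)$.

**Lemma 1.** *For $m,D\ge0$:*

*(a) $P\asymp\sqrt{D+2}/(q+2)$, $G\asymp1/\sqrt{q+1}$, and $mP+AD\le C$. In particular, $m$ is nondecreasing.*

*(b) $S\ge c(1+m)(D+2)$. If $D=O(1+m^2)$, then also $S\le C(1+m)(D+2)$.*

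*(c) As $m\to\infty$, $S\ge(1-o(1))\,m\,\theta(D)(D+2)/2$ uniformly in $D$, with asymptotic equality if $D=o(m^2)$.*

*(d) $(m^2)'\le2h(D+2)$, and $|mP/A-D|\le2+\sqrt{D+2}+2(D+2)/m$.*

*Proof.* Part (a) follows from $m<\sqrt{q+1}$ and $\arcsin(1/3)\le\Theta\le\Theta_\infty$. Put $\omega=\sqrt{(D+2)/(q+1)}\le\sqrt2$. Then
$$S=\frac{\Theta\,(D+2)}2\,\frac{(q+2)^2}{\sqrt{q+1}\,(m+\omega)^2},\qquad \frac{mP}A=\frac{m\,(D+2-m\omega)}{m+\omega}.$$
The last factor of $S$ is at least $(m^2+2)^{3/2}/(m+\sqrt2)^2$. It is $O(1+m)$ if $D=O(1+m^2)$, and is asymptotic to $m$ if $D=o(m^2)$. Also $\Theta\ge\theta(D)-o(1)$, with asymptotic equality if $D=o(m^2)$. This gives (b) and (c). Part (d) follows from $(m^2)'=2h\,mP/A$ and $m\omega\le\sqrt{D+2}$. ∎

The test error is governed by the function
$$\Psi(a,b)=\frac{\sqrt{a+\Delta_1b}+\sqrt{a+\Delta_2b}}2=\min_{0<t\le1/2}\frac{\sqrt{a+\gamma_tb}}{2\sqrt{t(1-t)}}.\tag{S3}$$
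The second equality is Cauchy–Schwarz applied to $(a+\Delta_1b)/t+(a+\Delta_2b)/(1-t)$. Whenever $\epsilon_g\to0$,
$$\mathcal E=(1+o(1))\frac{\Psi(\bar a,\bar b)}{\sqrt x},\qquad x=\frac{\Theta_\infty m_F\ell}{T},\qquad(\bar a,\bar b)=\frac{T\,(a_F,b_F)}{\Theta_0m_F}.\tag{S4}$$

## S2 Lower bounds

Consider any sequence of protocols with $T\to\infty$ and bounded score. Then
$$a_F+b_F\le Cm_F^2\ell/T^2.\tag{S5}$$
By (S2), $(1/a)'\le1/S\le C$. Thus $a_F\ge c/T$, and so $m_F^2\ge cT/\ell$. Let $\alpha_0$ be the first time at which $m=(1-1/\ell)m_F$. Let $\alpha_1$ maximize $a$ on $[\alpha_0,T]$.

### S2.1 Inflation

**Lemma 2.** *We have $m_F\asymp T/\ell$, $a(\alpha_1)\ge cT^2/\ell^6$, $a_F+b_F=O(1/\ell)$ and $\sup\eta\ge cT/\ell^3$.*

*Proof.* On $[\alpha_0,T]$, Lemma 1 gives $P^2/G\le C/m_F$ and $S\ge cm_F(a+2)$. Since $\int_{\alpha_0}^T\eta P=m_F/\ell$, Cauchy–Schwarz gives
$$I:=\int_{\alpha_0}^T\eta^2G=\int_{\alpha_0}^Th^2S\ge\frac{c\,m_F^3}{\ell^2T}.$$
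Integrating the second inequality in (S2) gives $I\le Ca(\alpha_1)(1+T/m_F)$. Hence
$$a(\alpha_1)\ge\frac{c\,m_F^4}{\ell^2T(T+m_F)}.\tag{S6}$$
Because $m_F^2\ge cT/\ell$, this implies $1/a(\alpha_1)=o(T/m_F)$. Integrating $(1/a)'\le C/m_F$ from $\alpha_1$ then gives $a_F\ge cm_F/T$. By (S5), $m_F\ge cT/\ell$.

Now (S5) and (S6) give $a(\alpha_1)/a_F\ge T$ for large $T$. Since $(\log a)'\ge-C/m_F$, we get $\ell\le CT/m_F$. Thus $m_F\asymp T/\ell$. The other claims follow from (S5), (S6) and $I\le CT\sup\eta^2/m_F$. ∎

### S2.2 Contraction

Let $\alpha_2$ be the first time after $\alpha_1$ at which $U=\ell^3$. Let $e_1T$ and $sT$ be the times spent on easy and hard examples in $[\alpha_1,\alpha_2]$. By Lemma 2, $x\asymp1$.

**Lemma 3.** *The following bounds hold up to an additive $o(1)$.*

*(a) If $\Delta_1>0$, then $x\le e_1r_\rho(\Delta_1)+s\,r_\rho(\Delta_2)$ for each fixed $\rho$. For blocked curricula, $x\le e_1r(\Delta_1)+s\,r(\Delta_2)$.*

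*(b) If $\Delta_1=0$, then $x\le e_1+s\,r(\Delta_2)$. If also $b(\alpha_2)\le1$, then $x\le e_1$.*

*Proof.* Set $k=\Theta_\infty m_F/2$ and $p=1/(1+\rho^2)$, and define
$$\hat a=a+U/\ell,\qquad\hat b=b+U/\ell,\qquad\Phi_\rho=p\log\hat a+(1-p)\log\hat b.$$
Then $\Phi_\rho=\log U+O(\log\ell)$. By Lemma 2, $\Phi_\rho$ falls by at least $2\ell-O(\log\ell)$ on $[\alpha_1,\alpha_2]$. We bound its rate of decrease there.

Suppose first that $\delta>0$, so that $D\asymp U\ge\ell^3$. We have $U'\ge-2hD$, and
$$\frac{2hD}\ell\le\ell^{-1/2}h^2S+\ell^{-3/2}\frac{D^2}S\le\ell^{-1/2}\left(h^2S+\frac{C\min(\hat a,\hat b)}k\right).$$
Combining this with (S1) gives
$$\Phi_\rho'\ge-2hp(1+\delta\rho^2)+(1-o(1))\,h^2Sp\left(\frac1{\hat a}+\frac{\delta\rho^2}{\hat b}\right)-o(1/k).\tag{S7}$$
Lemma 1(c) gives $S\ge(1-o(1))k(\hat a+\delta\hat b)$. By Cauchy–Schwarz,
$$(\hat a+\delta\hat b)\left(\frac1{\hat a}+\frac{\delta\rho^2}{\hat b}\right)\ge(1+\delta\rho)^2 .$$
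Minimizing (S7) over $h$ therefore yields $-k\Phi_\rho'\le r_\rho(\delta)+o(1)$.

Suppose next that $\delta=0$. Then $\hat a'=(1+1/\ell)a'$ and $\hat b'=a'/\ell$. If $a\ge\ell$, then $a'\ge-(1+o(1))a/k$ by (S2) and Lemma 1(c). If $a<\ell$, then $a'\ge-C\ell/k$, while $\hat a,\hat b\ge\ell^2$. In both cases, $-k\Phi_\rho'\le1+o(1)$.

Since $x=2k\ell/T$, integration proves the first claims of (a) and (b). For a blocked curriculum, use the minimizing $\rho$ on each block. Each change of potential costs $O(\log\ell)$, so the total cost is $o(\ell)$.

Finally, let $\Delta_1=0$ and $b(\alpha_2)\le1$. Let $\mathcal H$ be the set of hard times in $[\alpha_1,\alpha_2]$. On it $S\ge ck\ell^3$, so $\int_{\mathcal H}1/S\le C/\ell^2$. From $(1/b)'\le\delta/S$ we get $b\le2$ throughout $[\alpha_1,\alpha_2]$. The second inequality in (S2), applied to $b$, gives $\int_{\mathcal H}h^2S\le C$. Hence $\int_{\mathcal H}h\le C/\ell$ by Cauchy–Schwarz. By (S7), hard examples lower $\Phi_\rho$ by only $o(\ell)$. ∎

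### S2.3 Averaging

Choose a time $\alpha_3\in[\alpha_2,T)$ and put $\tau=1-\alpha_3/T$. Unless stated otherwise, $\alpha_3=\alpha_2$. Define
$$z(\alpha)=e^{-\int_\alpha^Th},\qquad y(\alpha)=e^{-\int_\alpha^T\delta h},\qquad u=y^{1/\Delta_2}\ge z.$$
Solving (S1) gives
$$a_F=(az^2)(\alpha_3)+\int_{\alpha_3}^TSh^2z^2,\qquad b_F=(by^2)(\alpha_3)+\int_{\alpha_3}^TS\delta h^2y^2.\tag{S8}$$
Since $U(\alpha_2)=\ell^3$ and $U_F\to0$, we have $\min(z,y)(\alpha_2)\to0$. Hence $z(\alpha_2)\to0$. If $\Delta_1>0$, then $y\le z^{\Delta_1}$ also gives $y(\alpha_2)\to0$.

Put $v=h\sqrt{z^2+\gamma_t\delta y^2}$. Lemma 1(c) gives $S\ge(1-o(1))\Theta_0m_F$, so
$$\bar a+\gamma_t\bar b\ge(1-o(1))\,T\int_{\alpha_3}^Tv^2.\tag{S9}$$
Using $z\le u$, $\delta\le\Delta_2$ and $u'=\delta hu/\Delta_2$, we also have
$$v-z'=\frac{h\gamma_t\delta y^2}{\sqrt{z^2+\gamma_t\delta y^2}+z}\ge\frac{h\gamma_t\delta y^2}{\sqrt{u^2+\gamma_t\Delta_2y^2}+u}=(w_t(u)-1)\,u'.\tag{S10}$$

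**Lemma 4.** *If $z(\alpha_3)\to0$, then $\bar a\ge(1-o(1))/\tau$. If $y(\alpha_3)\to0$, then*
$$\bar b\ge(1-o(1))\,T\Big/\!\int_{\alpha_3}^T\delta,\qquad \mathcal E\ge(1-o(1))\frac{\Lambda}{\sqrt{x\tau}}.$$

*Proof.* The first two bounds follow from (S8) and Cauchy–Schwarz, since $\int hz=1-z(\alpha_3)$ and $\int\delta hy=1-y(\alpha_3)$. If $y(\alpha_3)\to0$, then $u(\alpha_3)$ and $z(\alpha_3)$ also tend to zero. Integrating (S10) gives $\int v\ge(1-o(1))L_t(0)$, uniformly in $t$. Apply Cauchy–Schwarz in (S9), then use (S3) and (S4). ∎

**Lemma 5.** *If $\Delta_1=0$ and $b(\alpha_2)\le1$, then $\mathcal E\ge C_{\rm pre}-o(1)$.*

*Proof.* Split $[\alpha_2,T]$ into easy and hard times, and put $\zeta=1-\int_{\rm hard}z'$. On hard times $z'\le u'$, and on easy times $u'=0$. Thus $\zeta\ge u(\alpha_2)$. By (S10),
$$\int_{\rm hard}v\ge1-\zeta+\int_{u(\alpha_2)}^1(w_t-1)\ge L_t(\zeta),\qquad\int_{\rm easy}v=\zeta-z(\alpha_2)=\zeta-o(1).$$
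The hard times have measure at most $fT$. The easy times have measure at most $eT$, where $e=1-f-e_1$. Also $x\le e_1+o(1)$ by Lemma 3(b). By (S9), Cauchy–Schwarz, (S3) and (S4), the claim follows from
$$\frac1{e_1}\left(\frac{\zeta^2}e+\frac{L_t(\zeta)^2}f\right)=\frac1{1-f}\left(\frac{\zeta^2}e+\frac{\zeta^2+\frac{1-f}fL_t(\zeta)^2}{e_1}\right)\ge J_t(\zeta)^2.\tag{S11}$$
Here $0/0=0$. The inequality is Cauchy–Schwarz, and is an equality for the best split of $1-f$ into $e_1+e$. Replacing the easy displacement $\zeta$ by $\zeta-o(1)$ changes the resulting bound by $o(1)$. ∎

## S3 Construction of the protocols

Let $\delta(\alpha)>0$ be piecewise constant with period one, and write $\langle\cdot\rangle$ for the average over a period. We say that it *attains the rate* $\bar r>0$ if there are $\rho>0$ and $\hat h(\delta)\ge0$ such that
$$\big\langle2\hat h-\hat h^2(1+\delta\rho)\big\rangle\ge\bar r,\qquad\big\langle\delta\,[\,2\hat h-\hat h^2(1+\delta\rho)/\rho\,]\big\rangle\ge\bar r.\tag{S12}$$

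A constant $\delta$ attains $r(\delta)$. To see this, take $\hat h=(1+\delta\rho^2)/(1+\delta\rho)^2$. The mean of the two left sides, with weights proportional to $1$ and $\rho^2$, is $r_\rho(\delta)$. Their difference changes sign as $\rho$ goes from $0$ to $\infty$. For some $\rho$, both therefore equal $r_\rho(\delta)\ge r(\delta)$.

Interleaving with the hard fraction $\varphi$ of Theorem 3(b) attains $1/2$, with $\rho=1$ and $\hat h=1/(1+\delta)$.

**Proposition 6.** *Fix $\sigma\in(0,1)$ and $\tau=1-\sigma$. Let the curriculum on $[0,\sigma T]$, and the number $X$, be one of the following.*

1. *$\Delta_1=0$: easy for a time $e_1T$, then hard for a time $sT$, with $e_1,s>0$. Set $X=e_1+r(\Delta_2)s$.*
2. *$\Delta_1=0$: hard for a time $\ell^2$, then easy. Set $X=\sigma$.*
3. *$\Delta_1>0$: periodic, attaining the rate $\bar r$. Set $X=\bar r\sigma$.*

*In the variable $\xi=\alpha/T-\sigma\in(0,\tau]$, let the rest of the curriculum converge weakly to $\bar\delta(\xi)$. Let $H(\xi)\ge0$ be locally bounded on $(0,\tau]$, and put $z=e^{-\int_\xi^\tau H}$ and $y=e^{-\int_\xi^\tau\bar\delta H}$. Assume that $z(0^+)=0$ and, except in case 2, that $y(0^+)=0$. Then there are learning rates for which*
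$$\limsup\mathcal E\le X^{-1/2}\,\Psi\left(\int_0^\tau H^2z^2,\ \int_0^\tau\bar\delta H^2y^2\right).$$

*Proof.* Fix a small $\vartheta>0$ and $0<x<X-\vartheta$. Put $R=xT/(\Theta_\infty\ell)$ and $k=\Theta_\infty R/2$. We sometimes prescribe $h$ by feedback, which defines an admissible $\eta=h/A$ along the trajectory. The *greedy rule* is $h=D/((1+\delta)S)$, under which $U'=-hD$.

*Prefix (case 2 only).* Use $h=\ell^{-3/2}$. While $a$ and $b$ exceed their initial values by at most one, Lemma 1(b,d) gives $m,S\le C\ell^{1/4}$. Then (S1) gives
$$a\le a(0)+C\ell^{-5/4},\qquad b\le b(0)e^{-2\Delta_2h\alpha}+C\ell^{-5/4}.$$
These bounds therefore persist, and the prefix ends with $b=o(1/\ell)$.

In the next two steps, either $\delta=0$ and $D=U-O(1)$, or $\delta>0$ and $D\asymp U$.

*Inflation.* Let $W=m^2+2U$, so that
$$W'=2\eta mP-4\eta AD+2(1+\delta)\eta^2G.$$
Use $\eta=C_0R$ until $W=R^2$. For a large constant $C_0$, Lemma 1(a) gives $W'\ge R$, so this takes a time at most $R$. While $W\ge R^2/4$ we also have $W'\le CR$, so that part lasts at least $cR$. If $m<R/4$ throughout that part, then $D\ge cR^2$ and $m'\ge c$. In either case, we end with $m\ge cR$.

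*Alignment.* Use the greedy rule until $U\le R^2/\ell^2$. By Lemma 1(b), $h\le C/R$. Since $\int hD\le R^2$, Lemma 1(d) keeps $m\asymp R$, and so $S\asymp R(D+2)$. Hence $U'\le-cU/R$, and the step lasts $O(R\log\ell)=o(T)$. Moreover,
$$|W'|=2h\,|mP/A-D|\le C.$$
We therefore end with $m=(1+o(1))R$.

All later steps have $h\le C/R$ and $U\le CR^2/\ell^2$. By Lemma 1(d), they change $m^2$ by $O(R^2/\ell)$. By continuity, we may therefore use $m=(1+o(1))R$ and the asymptotic equality in Lemma 1(c) throughout.

*Contraction.* Until time $(\sigma-\vartheta)T$, use $h=\hat h(\delta)/k$. Take $\hat h$ from (S12) when $\delta>0$, and $\hat h(0)=1$. Here $S\le(1+o(1))k(D+2)$. When $\delta=0$, this gives
$$a'\le-(1-o(1))\,a/k+C/k.$$
When $\delta>0$, put $Z=\max(a,b/\rho)$. During a period $[j,j+1]$, both residuals change by $O((Z+1)/k)$. Hence
$$a(j+1)\le a(j)+\frac1k\big\langle-2\hat ha(j)+\hat h^2(a(j)+\delta b(j))\big\rangle+\frac{o(1)Z(j)+C}k,$$
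and the corresponding inequality holds for $b$. For large $k$, the main terms are increasing in $a(j)$ and $b(j)$. Replacing these by $Z(j)$ and $\rho Z(j)$, and using (S12), gives
$$Z(j+1)\le\left(1-\frac{\bar r-o(1)}k\right)Z(j)+\frac Ck.$$
All rates are at most one, and $T/k=2\ell/x$. This step therefore ends with
$$U\le CT^{2-2(X-\vartheta)/x+o(1)}+C=O(1).$$

*Cooling.* Use the greedy rule until time $\sigma T$. In cases 1 and 3, $(1/U)'\ge c/R$, so we end with $U\le CR/(\vartheta T)$. In case 2, the same bound holds for $a$, while $b=o(R/T)$ has not changed since the prefix.

*Averaging.* Use $h=H(\xi)/T$ for $\xi\ge\xi_0$, and $h=0$ for $\xi<\xi_0$. The residuals remain $O(R/T)=o(1)$, so $S=(1+o(1))\Theta_0R$. By (S8) and weak convergence,
$$\limsup\bar a\le\frac C\vartheta z(\xi_0)^2+\int_0^\tau H^2z^2,\qquad \limsup\bar b\le\frac C\vartheta y(\xi_0)^2+\int_0^\tau\bar\delta H^2y^2 .$$
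In case 2, the term containing $y(\xi_0)$ is absent. Apply (S4), let $\xi_0\to0$, and then let $\vartheta\to0$ and $x\to X$. A diagonal choice of learning rates completes the proof. ∎

**Hard ending.** Suppose that $\bar\delta\equiv\Delta_2$. Choose $H=z'/z$, where $z$ runs from $0$ to $1$ with $w_t(z)z'=L_t(0)/\tau$. Then $y=z^{\Delta_2}$, and
$$\int H^2z^2+\gamma_t\int\bar\delta H^2y^2=L_t(0)^2/\tau .$$
Optimizing $t$ in (S3) gives
$$\limsup\mathcal E\le\Lambda/\sqrt{X\tau}.\tag{S13}$$

## S4 Proofs of the main results

### S4.1 The optimal learning curve

Lemma 3, with $\rho=1$ in part (a), gives $x\le1-\tau+o(1)$. Lemma 4 gives $\Psi(\bar a,\bar b)^2\ge\bar a\ge(1-o(1))/\tau$. Hence $\mathcal E\ge2-o(1)$ by (S4). Equation (S13) bounds $\mathcal E_{\rm cur}$, using case 1 if $\Delta_1=0$ and case 3 with constant $\delta=\Delta_1$ otherwise. The rest of Theorem 1 is contained in Lemma 2. ∎

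### S4.2 Clean easy examples

*Upper bounds.* Case 1 with $e_1=1-f$ and (S13) give $\limsup\mathcal E_{\rm cur}\le C_{\rm cur}$. The curriculum with a prefix achieves the same bound by setting $\eta=0$ on the prefix.

For $C_{\rm pre}$, use case 2 with $\sigma=e_1$ and $e=1-f-e_1>0$. Let $z$ rise linearly from $0$ to $\zeta>0$ on the remaining easy examples. On the hard examples, let $w_t(z)z'=L_t(\zeta)/f$. Then
$$\int H^2z^2+\gamma_t\int\bar\delta H^2y^2=\zeta^2/e+L_t(\zeta)^2/f.$$
Taking the infimum over $e_1,\zeta,t$ gives $C_{\rm pre}$, by (S3) and (S11).

*Part (a).* For $f\le1/2$, the maximum defining $C_{\rm cur}$ is at $s=0$. In (S11), choose $e_1=1/2$ and $\zeta$ such that $f\zeta=eL_t(\zeta)$. This gives
$$J_t(\zeta)\le2\big(\zeta+L_t(\zeta)\big)\le2L_t(0).$$
Hence $C_{\rm pre}\le2\Lambda$ for all $f\le1/2$.

*Lower bound for all curricula.* If $b(\alpha_2)\le1$, use Lemma 5. Otherwise (S8) forces $y(\alpha_2)\to0$, so Lemma 4 applies. By Lemma 3(b),
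$$x\tau\le\big(e_1+r(\Delta_2)s\big)(1-e_1-s)+o(1),\qquad e_1\le1-f.$$
For $f<1/2$, the product is at most $1/4$, so $\liminf\mathcal E\ge2\Lambda\ge C_{\rm pre}$. For $f\ge1/2$, it is at most $f(1-f)$ when $e_1+s\le1-f$. When $e_1+s>1-f$, it is largest, at fixed $e_1+s$, for $e_1=1-f$. Hence $\liminf\mathcal E\ge C_{\rm cur}$.

*Lower bound for easy-to-hard ordering.* If $\alpha_2\le(1-f)T$, take $\alpha_3=(1-f)T$. Then $b(\alpha_3)=b(0)>0$ forces $y(\alpha_3)\to0$, and $x\tau\le(1-f)f+o(1)$.

Otherwise take $\alpha_3=\alpha_2=(1-f+s')T$, with $s'>0$. Then $y(\alpha_2)=z(\alpha_2)^{\Delta_2}\to0$, and $x\tau\le(1-f+r(\Delta_2)s')(f-s')+o(1)$. In both cases, Lemma 4 gives $\liminf\mathcal E\ge C_{\rm cur}$.

*Part (b).* Let $f=1/2$. Write $\Delta=\Delta_2$, $L=L_t(\zeta)$ and $g=\int_0^\zeta(w_t-1)$. Then $J_t(\zeta)=2(\zeta+\sqrt{\zeta^2+L^2})$ and $J_t(0)=2(\zeta+g+L)$. For $\zeta>0$,
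$$J_t(\zeta)\ge J_t(0)\iff F:=\frac{g\,(2L+g)}{\zeta^2}\le1.$$

If $\Delta<3/2$, then for each $t>0$ and small $\zeta$ we have $g\ge c\,\zeta^{\max(1,\,2\Delta-1)}$. Thus $F\to\infty$ as $\zeta\to0$. Applying this at the $t$ that defines $\Lambda$ gives $C_{\rm pre}<C_{\rm cur}$.

Now let $\Delta\ge3/2$. Since $t\le1/2$,
$$w_t(z)-1\le\min\left(\Delta z^{\Delta-1}/\sqrt2,\ \Delta^2z^{2\Delta-2}/4\right).$$
With $Y=\zeta^\Delta$, the first bound gives $g\le Y/\sqrt2$ and $L\le1-\zeta+(1-Y)/\sqrt2$. Hence
$$\zeta^2F\le\sqrt2\,Y(1-\zeta)+Y-Y^2/2,$$
and the right side increases with $Y\in[0,1]$. For $\Delta\ge3$, we have $Y\le\zeta^3$, so
$$F\le\sqrt2\,\zeta(1-\zeta)+\big(\zeta-\zeta^4/2\big)\le0.354+0.596<1.$$

For $3/2\le\Delta\le3$, put $\nu=2\Delta-3\in[0,3]$. The second bound on $w_t$, together with $2L+g\le7/2-2\zeta$, gives
$$F\le\frac{(\nu+3)^2}{16(\nu+2)}\,\zeta^\nu\left(\tfrac72-2\zeta\right)\le\frac{\nu+9/2}{16}\,\zeta^\nu\left(\tfrac72-2\zeta\right).$$
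Note that $\zeta(7/2-2\zeta)<2$. If $\nu\ge1$, then $F\le15/16$. If $\nu\le1$, then $\zeta^\nu\le1-\nu+\nu\zeta$, and so
$$F\le\frac{(\nu+9/2)(7/2-3\nu/2)}{16}\le\frac{63}{64}.$$
Thus $\zeta=0$ minimizes $J_t$ for every $t$, and $C_{\rm pre}=C_{\rm cur}$. This proves Theorem 2. ∎

### S4.3 Cluttered easy examples

Here $y(\alpha_2)\to0$, so all of Lemma 4 applies. Also $e_1+s\le1-\tau$. Periodic curricula may need an $O(1)$ adjustment of block lengths to meet the composition exactly, which does not affect Proposition 6.

*Part (a).* The ratio $(1+\delta\rho^2)/(1+\delta\rho)$ is nondecreasing in $\delta$ for $\rho\ge1$, and nonincreasing for $\rho\le1$. For $\rho\ge1$, this gives $r_\rho(\Delta_1)\ge r_\rho(1)\ge1/2$. Hence $r(\Delta_1)$ is attained at some $\rho\le1$, where $r_\rho(\Delta_2)\le r(\Delta_1)$. Lemma 3(a) gives $x\tau\le r(\Delta_1)/4+o(1)$, which proves the lower bound. At $f=1/2$, it is matched by (S13) with $\sigma=1/2$.

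*Part (b).* Lemma 3(a) with $\rho=1$ gives $x\tau\le1/8+o(1)$. For blocked curricula, it gives $x\tau\le\max_ir(\Delta_i)/4+o(1)$, where both rates are below $1/2$. The interleaved curriculum has $X=1/4$ and $\tau=1/2$, so (S13) matches the first bound.

*Part (c), lower bounds.* We have $r(2)\le r_{1/2}(2)=9/20$. Also $r(\Delta_1)\to0$ as $\Delta_1\to0$, because $r_\rho(\Delta_1)\to1/(1+\rho^2)$ for each $\rho$. Write $\beta$ for terms that vanish when $T\to\infty$ and then $\Delta_1\to0$.

For a blocked curriculum,
$$x\le\tfrac9{20}s+\beta,\qquad\tau\le1-s,\qquad\frac1T\int_{\alpha_2}^T\delta\le1-2s+\beta.$$
Lemma 4 gives $x/\bar a\le9/80+\beta$ and $x/(2\bar b)\le9/320+\beta$. By (S4),
$$\mathcal E\ge\tfrac12\left(\sqrt{80/9}+\sqrt{400/9}\right)-\beta>4.82-\beta.$$

For easy-to-hard ordering, either $s=0$ or $\tau\le1/2-s$. Hence $x\tau\le9/320+\beta$. The quantity $L_t(0)$ is the length of the curve $z\mapsto(z,\sqrt{\gamma_t/\Delta_2}\,z^{\Delta_2})$, whose chord has length at least $\sqrt{1+t}$. Minimizing over $t$ gives $\Lambda\ge(1+\sqrt2)/2$. Thus
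$$\mathcal E\ge\frac{1+\sqrt2}2\sqrt{320/9}-\beta>7.19-\beta.$$

*Part (c), upper bounds.* Use case 3 of Proposition 6 with $H=1/\xi$, so that $\int H^2z^2=1/\tau$.

For hard-to-easy ordering, take $\sigma=3/10$. The constant $\delta=2$ attains the rate $0.42$, with $\rho=1/2$ and $\hat h=0.3$ in (S12). Thus $X=0.126$. Hard examples continue until $\xi=1/5$. As $\Delta_1\to0$, we have $y\to(5\xi)^2$ on this interval and $\int\bar\delta H^2y^2\to10/3$. The bound on the score tends to
$$\frac{\sqrt{10/7}+\sqrt{10/7+20/3}}{2\sqrt{0.126}}<5.7.$$

For the interleaved curriculum, take $\sigma=2/5$ with hard fraction $\varphi$, so that $X=1/5$. Afterwards, alternate the two difficulties equally until the hard examples run out, and finish with easy ones. As $\Delta_1\to0$, we have $\varphi\to3/4$, so the alternation lasts until $\xi\to2/5$. On this interval $\bar\delta\to1$ and $y\to5\xi/2$. Hence $\int\bar\delta H^2y^2\to5/2$, and the bound on the score tends to
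$$\frac{\sqrt{5/3}+\sqrt{5/3+5}}{2\sqrt{1/5}}=\frac{5\sqrt3}2<4.4 .$$
This proves Theorem 3. ∎
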